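# Learning Pareto Fronts in Few Rounds over Any Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a method for learning the boundary between an upward-closed set and its complement when membership queries must be submitted in $r$ parallel rounds. The method runs in polynomial time on every finite partial order and always finds the exact partition within $r$ rounds. Its expected number of queries is $O(r^3)$ times the worst-case cost of the best deterministic $r$-round strategy for that order. The factor depends neither on the size nor on the dimension of the domain. The same factor holds for approximate learning under an atomless probability measure that can be sampled, at the price of a constant factor in the expected undecided volume. We also construct deterministic strategies. For $n$ points of width $w$, with at least $wn^{\eta}$ processors for a fixed $\eta>0$ and $n$ large, they take at most one round more than the optimum.

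## 1 Introduction

A *Pareto front* separates the cost vectors that can be achieved from those that cannot. The achievable vectors form an upward-closed set. So do the valuations that satisfy a temporal formula whose parameters have a fixed polarity [1]. Bakhirkin, Basset, Maler and Requeno [2], following Maler [15], learn such sets from a membership oracle by extending binary search to partially ordered domains. They observe that oracle calls can dominate the running time and that their procedure lends itself to parallel execution.

When a call is a long simulation, the user waits for *rounds* of simultaneous queries and can afford only a few of them. Where should the queries go? On a line, they should be evenly spaced. In a partial order, the value of a query depends on the rest of its batch and on the number of rounds that remain. A single batch can also have exponentially many outcomes.

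In this paper, we answer the question for every finite partial order, up to a constant factor for each fixed number of rounds. Let $Q_r(X)$ be the least worst-case number of queries with which a deterministic strategy learns a monotone partition of a finite order $X$ in $r$ rounds. No limit is placed on its computation. We prove the following, with absolute constants throughout.

- A polynomial-time randomized strategy learns every partition of $X$, without error, in $r$ rounds with $O(r^3Q_r(X))$ expected queries (Theorem 1).
- Suppose that $X$ carries an atomless probability measure that can be sampled, and that some deterministic $r$-round strategy with $Q$ queries always leaves undecided volume at most $\delta$. Given $Q$ and $\delta$, we reach expected volume $O(\delta)$ in $r$ rounds with $O(r^3Q)$ expected queries (Theorem 2). This covers the setting of [2] in every dimension.
- For $|X|=n$, a deterministic strategy whose candidate points for each round are fixed in advance comes within a factor $O(r^2\log^3 n)$ of $Q_r(X)$ (Theorem 3).
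- If the number of processors exceeds the width of $X$ by a factor $n^\eta$, for fixed $\eta>0$ and large $n$, a deterministic strategy finishes within one round of the optimum with no extra processors (Theorem 4).

The last two strategies are found by randomized polynomial-time preprocessing.

Our method samples undecided points at precomputed rates. The main difficulty is to compare these fixed rates with a strategy that redesigns its whole batch after each round. We do so by turning any failure of the sampling process into an adversary against all deterministic strategies (Lemma 4).

## 2 Related Work

Earlier work falls into two families. The first allows general orders but asks one query at a time. Linial and Saks [12,13] showed that the optimal cost is then proportional to the logarithm of the number of monotone partitions. Their proof does not supply an efficient strategy; computational aspects are studied in [6,7]. Efficient strategies were given for trees, series-parallel and interval orders [7], and for two-dimensional orders [19]. On the cube, Bousquet [4] samples the undecided region to estimate failure probabilities. Gaillard, Gerchinovitz and de Montbrun [9] give nearly optimal certified approximations of monotone functions of one variable.

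The second family limits the rounds but treats particular orders. Snir [18] studied parallel search in a chain. Merging two sorted lists of length $\ell$ amounts to learning a monotone partition of the $\ell\times\ell$ grid. With $\ell$ processors it takes $\Theta(\log\log\ell)$ rounds [3,20], and in a fixed number $r$ of rounds it takes $\Theta(\ell^{2^r/(2^r-1)})$ comparisons [10]. We know of no earlier near-optimal method for a prescribed number of rounds in an arbitrary order. Our factor grows with $r$, so our results do not recover the sequential bound of [13].

Two ingredients are borrowed. Lemma 3 is an approximate form of the entropy splitting of Csiszár, Körner, Lovász, Marton and Simonyi [5], which Kahn and Kim [11] applied to sorting. Section 5.2 uses the familiar device of playing best responses against a no-regret learner [8,21].

## 3 Preliminaries

### 3.1 Notation

Let $X$ be a partially ordered set. A *monotone partition* $(\underline X,\overline X)$ splits it into a downward-closed and an upward-closed part. A query $s$ is *positive* if $s\in\overline X$, and *negative* otherwise.

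At any moment, $\overline Y$ consists of the points at or above a positive query, and $\underline Y$ of those at or below a negative query. The remaining points are *undecided* and form the *gap*. The gap is *convex*: with $x$ and $x'$ it contains every $z$ such that $x\le z\le x'$.

An *$r$-round strategy* submits $r$ finite batches, each chosen from the answers to earlier batches. For a randomized strategy, the partition is fixed before the random choices are made.

**Definition 1 (Reducibility).** *A finite non-empty set $P\subseteq X$ is $(r,Q)$-reducible if some deterministic $r$-round strategy, free to query anywhere in $X$, ensures on every partition that*
$$\text{number of queries}+\text{number of undecided points of }P\ \le\ Q.$$

For $r\ge2$, a finite $X$ is $(r-1,Q_r(X))$-reducible. Indeed, the last batch of an exact strategy must contain every undecided point $x$. The lower parts $\underline Y\cup\{z:z<x\}$ and $\underline Y\cup\{z:z\le x\}$ both agree with the earlier answers and differ only at $x$.

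Throughout, $n=|P|$, and a *down-set* is a downward-closed subset of $P$. Operations on functions $P\to\mathbb R$ are pointwise. We write $v(A)=\sum_{x\in A}v(x)$ and $\langle v,u\rangle=\sum_xv(x)u(x)$. A monotone function is non-decreasing, and $\log$ has base 2. Running times count arithmetic operations and order comparisons.

### 3.2 Search in rounds along chains

For fixed $r$, a chain of $\ell$ points is searched in $r$ rounds with $O(\ell^{1/r})$ queries, by spacing each batch evenly in the gap. Several chains already show that queries should not be distributed according to volume.

*Example 1.* Take one chain of length $t^4$ and $t$ chains of length $t^2$, all mutually incomparable. Two rounds and $O(t^2)$ queries suffice. If the first batch uses the same spacing $j$ on all chains, the worst-case cost is of order at least $t^4/j+t\min(j,t^2)=\Omega(t^{5/2})$.

### 3.3 Standard tools

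A function $G$ on subsets of $P$ is *supermodular* if $G(A\cup B)+G(A\cap B)\ge G(A)+G(B)$. For $p\in[0,1]^P$, let $D_p$ be the random set $\{x:p(x)\le t\}$, with $t$ uniform in $[0,1]$. Put $\widehat G(p)=\mathbb E\,G(D_p)$.

- **(S1)** If $y\ge0$, $A\subseteq P$ and $\phi$ is convex, then $D\mapsto\phi(y(A\cap D))$ and $D\mapsto\phi(y(A\setminus D))$ are supermodular.
- **(S2)** If $G$ is supermodular, then $\widehat G$ is concave, and $\mathbb E\,G(D)\le\widehat G(p)$ for every random set $D$ with $\Pr[x\notin D]=p(x)$ for all $x$. A supergradient at $p$ is given by the negated increments of $G$ when points are added in increasing order of $p$ [14].
- **(S3)** A supermodular function can be maximized over the down-sets with polynomially many evaluations and arithmetic operations [17].

We also use the following Chernoff bounds for a sum $Z$ of independent Bernoulli variables:
$$\Pr[Z>2\,\mathbb EZ+t]\le e^{-t},\qquad \Pr[Z<\tfrac12\mathbb EZ-t]\le e^{-t}.\tag{1}$$

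## 4 Learning a Monotone Partition by Weighted Sampling

A *rate* is a function $y:P\to[0,\infty)$. A point is likely to be decided when the points that would decide it have a large total rate.

**Definition 2 (Depth and Load).** *For a rate $y$ and a set $D\subseteq P$, let*
$$h^+_{y,D}(x)=y(\{z\in D:z>x\}),\qquad h^-_{y,D}(x)=y(\{z\in P\setminus D:z<x\}).$$
*When $D$ is a down-set, the depth is $h_{y,D}=h^+_{y,D}+h^-_{y,D}$, and we put*
$$u_{y,D}=\max(0,1-h_{y,D}),\qquad \kappa_{y,D}=(1+h_{y,D})^{-2}.$$
*The load of $v\ge0$ is $\|v\|_y=\max_D\langle v,u_{y,D}\rangle$, where $D$ ranges over the down-sets.*

For a down-set $D$, the function $h^+$ vanishes outside $D$ and $h^-$ vanishes on $D$. Hence $\phi(h)=\phi(h^+)+\phi(h^-)-\phi(0)$ for any $\phi$. By (S1), this formula extends $u_{y,D}(x)$ and $\kappa_{y,D}(x)$ to supermodular functions of $D$. Loads are therefore computable by (S3). They are monotone and subadditive in $v$ and non-increasing in $y$, and $\|v\|_0=v(P)$.

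**Definition 3 (Plans).** *A plan is a sequence of rates $v=(v_1,\dots,v_r)$. Its cumulative rates are $y_0=0$ and $y_i=v_1+\dots+v_i$. To execute the plan, query in round $i$ each undecided $x\in P$ independently with probability $\min(1,2v_i(x))$.*

**Lemma 1.** *Execute a plan, and let $D=\underline X\cap P$. The expected size of batch $i$ is at most $2\langle v_i,\kappa_{y_{i-1},D}\rangle$. The expected number of points of $P$ left undecided is at most $\langle1,\kappa_{y_r,D}\rangle$.*

*Proof.* Mark every point in advance for every round, with the stated probabilities. A point marked for round $j$ is decided by the end of that round. So if $x$ is undecided after round $i$, none of the points counted in its depth has a mark for a round $j\le i$. This has probability at most $e^{-2h_{y_i,D}(x)}\le\kappa_{y_i,D}(x)$. The marks for the next round are independent of this event. ∎

The next lemma bounds the effect of lowering a rate. It is essential that the loss be only linear.

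**Lemma 2.** *For $0<q\le1$ and every down-set $D$, we have $\langle v,\kappa_{qy,D}\rangle\le12\|v\|_y/q$. Consequently, $\|v\|_{qy}\le24\|v\|_y/q$.*

*Proof.* Let $D_0=D$ and $D_{j+1}=\{x\in D_j:h_{y,D_j}(x)\ge1/2\}$. These are down-sets. They decrease to $\emptyset$, because maximal points have depth zero. On $D_j\setminus D_{j+1}$ we have $u_{y,D_j}>1/2$, so $v(D_j\setminus D_{j+1})\le2\|v\|_y$.

We show by induction that $h_{y,D}\ge j/2$ on $D_j$. For $x\in D_{j+1}$, the set $Z=\{z\in D_j:z>x\}$ has rate at least $1/2$. Take $z$ maximal in $Z$. The points of $D$ above $z$ lie above $x$ and outside $Z$, and have rate at least $j/2$. This completes the induction.

The points of $D$ therefore contribute at most
$$2\|v\|_y\sum_{j\ge0}(1+qj/2)^{-2}\le2\|v\|_y(1+2/q)\le6\|v\|_y/q.$$
Reversing the order gives the same bound for $P\setminus D$. The second claim follows from $\max(0,1-t)\le(1+t/2)^{-2}$. ∎

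A *$y$-profile* is a function $a=\mathbb E_{D\sim\pi}\,u_{y,D}$, where $\pi$ is a distribution on down-sets. It measures how often each point stays at small depth. For a suitable profile, dividing a probability vector by $a$ gives a rate with bounded load.

**Lemma 3.** *Given a rate $y$ and a probability vector $\nu$ on $P$, one can compute in polynomial time a $y$-profile $a>0$ with $\|\nu/a\|_y\le3$.*

*Proof.* Let $a^0$ be the average of $u_{y,D}$ over the $n$ down-sets $\{z\in P:z\le x\}$. Then $a^0\ge1/n$. Maintain a profile $b$, initially $a^0$, and put $a=(a^0+b)/2$.

While some down-set $D$ has $\langle\nu/a,u_{y,D}\rangle>3$, replace $b$ by $(1-\gamma)b+\gamma u_{y,D}$, where $\gamma=1/(4n^2)$. This multiplies $a$ by $1+t$, with $t=\gamma(u_{y,D}-b)/(2a)$. We have $|t|\le\gamma n\le1/4$. Since $b\le2a$, we also have $\langle\nu,t\rangle\ge\gamma/2$.

By $\ln(1+t)\ge t-t^2$, the quantity $\langle\nu,\ln a\rangle$ grows by at least $\gamma/2-\gamma^2n^2=1/(16n^2)$. It stays in $[-\ln(2n),0]$, so there are $O(n^2\log(2n))$ steps. ∎

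Algorithm 1 applies this construction once per round. It doubles a budget $N$ until most of the points, as weighted by $\nu$, are well served.

**Algorithm 1** Planning for most of the points: $\mathit{plan}(\nu)$

```
Input:  a probability vector ν on P and a number of rounds r.
Output: a plan v and a set F ⊆ P.
for N = 1, 2, 4, ... do
    y_0 = 0;  a_0 = 1
    for i = 1, ..., r do
        v_i = r·N·ν / a_{i-1};  y_i = y_{i-1} + v_i
        a_i = the y_i-profile given by Lemma 3 for ν
    end for
    F = { x : a_r(x) ≤ N·ν(x) }
    if ν(F) ≥ 7/8 then return (v, F)
end for
```

Since $a_r\le1$, the test succeeds once $N\ge8n$. Let $N^*$ be the largest budget at which the algorithm returns, over all $\nu$. As $1_F\le N\nu/a_r$, every output satisfies
$$\|v_i\|_{y_{i-1}}\le3rN^*\quad(1\le i\le r),\qquad\|1_F\|_{y_r}\le3N^*,\qquad\nu(F)\ge7/8.\tag{2}$$
Section 6 compares $N^*$ with the optimum.

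## 5 Two Enhancements for Covering All Points

Algorithm 1 neglects the points outside $F$. Repeating it on those points would cost a factor $\log n$. We avoid that factor in two steps. First we cover all points for one distribution of partitions (Sect. 5.1). Then we remove the dependence on that distribution (Sect. 5.2).

### 5.1 Letting old plans fade

For a plan $v$, write $G_v(D)=\langle1,\kappa_{y_r,D}\rangle$.

**Proposition 1.** *Given a monotone $p\in[0,1]^P$, one can compute in polynomial time a plan $v$ such that $\widehat G_v(p)\le49N^*$ and*
$$\langle v_i,\kappa_{y_{i-1},D}\rangle\le144r^2N^*\quad\text{for every $i$ and every down-set }D.\tag{3}$$

*Proof.* Let $q=1-1/(4r)$, so that $q^{2r}\ge1/2$. Start from the zero plan and repeat the following step $\lceil\log n\rceil$ times. Compute $\omega=\mathbb E\,\kappa_{y_r,D_p}$ and $L=\omega(P)=\widehat G_v(p)$. Call $(v',F)=\mathit{plan}(\omega/L)$, and replace each $v_i$ by $q^iv_i+v_i'$.

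The new final cumulative rate is at least $q^ry_r$. Hence $\omega$ grows pointwise by a factor at most $q^{-2r}\le2$, and the points outside $F$ now contribute at most $L/4$. The new rate is also at least $y'_r$. By Lemma 2 and (2), the points of $F$ contribute at most $36N^*$. Starting from $L=n$, we end with
$$L\le n\,4^{-\lceil\log n\rceil}+48N^*\le49N^*.$$

Let $v^{(t)}$ be the plan added $t$ steps before the last. The final plan has $v_i=\sum_tq^{it}v_i^{(t)}$, and $y_{i-1}\ge q^{(i-1)t}y_{i-1}^{(t)}$ for every $t$. Lemma 2 and (2) give
$$\langle v_i,\kappa_{y_{i-1},D}\rangle\le\sum_{t\ge0}q^{it}\,\frac{36rN^*}{q^{(i-1)t}}=144r^2N^*.\qquad∎$$

### 5.2 Mixing plans

**Proposition 2.** *One can compute in polynomial time a list of $n^4$ plans, each satisfying (3), such that the average of $G_v(D)$ over the list is at most $50N^*$ for every down-set $D$.*

*Proof.* We use the regret bound for projected supergradient ascent [21]. Consider $T$ concave functions, possibly chosen adaptively, with supergradients of norm at most $\Gamma$ on a compact convex set of diameter at most $\Delta$. With step $\Delta/(\Gamma\sqrt T)$, their average at any fixed point exceeds their average at the iterates by at most $\Delta\Gamma/\sqrt T$.

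Apply this to the set of monotone $p\in[0,1]^P$, with $\Delta=\sqrt n$. Projection onto this set is isotonic regression followed by clipping, and takes polynomial time [16]. At the iterate $p_t$, let $v^t$ be the plan of Proposition 1, and present the function $\widehat G_{v^t}$.

This function is concave by (S2). Break ties in $p_t$ along a linear extension of $P$. The supergradient then consists of differences between values of $G_{v^t}$ on down-sets, and these values lie in $[0,n]$. So we may take $\Gamma=n^{3/2}$.

With $T=n^4$, the average of $\widehat G_{v^t}(p)$ is at most $49N^*+1$ for every monotone $p$. Take $p=1_{P\setminus D}$. ∎

### 5.3 The complete algorithm

**Algorithm 2** Learning a monotone partition in $r$ rounds

```
Input:  a finite ordered set P, a number of rounds r, a membership oracle.
Output: the answers to r batches of queries.
p = 0;  q = 1 - 1/(4r)
repeat n^4 times
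    v = (0, ..., 0)
    repeat ⌈log n⌉ times
        ω = E κ_{y_r, D_p}
        (v', F) = plan(ω / ω(P))
        v_i = q^i·v_i + v'_i  for i = 1, ..., r    ▷ Sect. 5.1
    store v
    update p by one projected supergradient step   ▷ Sect. 5.2
draw a stored plan uniformly and execute it
```

Only the last line uses randomness or calls the oracle. By Lemma 1 and Proposition 2, on every partition,
$$\mathbb E[\text{size of each batch}]\le288r^2N^*,\qquad\mathbb E[\text{number of undecided points of }P]\le50N^*.\tag{4}$$

## 6 Computational Cost and Optimality

### 6.1 A lower bound for deterministic strategies

The next lemma converts rates and profiles into an adversary. The adversary keeps a random interval for every point and shrinks it with one fresh random variable per round. It gives up the points that are too close to a query. The fresh variable prevents a strategy from aiming these losses at the points that would otherwise survive.

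**Lemma 4.** *Let $P$ be $(r,Q)$-reducible. Let $y_1\le\dots\le y_r$ be rates, let $a_i>0$ be a $y_i$-profile for each $i$, and let $a_0=1$. Then the function*
$$c=\min\Big(a_r,\ \frac{y_1a_0}r,\ \dots,\ \frac{y_ra_{r-1}}r\Big)$$
*satisfies $c(P)\le18Q$.*

*Proof.* **Random intervals.** Let $\pi_j$ be the distribution that defines $a_j$. With $D\sim\pi_j$, put
$$\alpha_j=\mathbb E\min(1,h^-_{y_j,D}),\qquad p_j(x)=\Pr[x\notin D],\qquad\beta_j=\mathbb E\max(0,1-h^+_{y_j,D}).$$
These three functions are monotone. They satisfy $0\le\alpha_j\le p_j\le\beta_j\le1$ and $\beta_j-\alpha_j=a_j$.

Let $\epsilon_j=1/(2r)$ for $j<r$ and $\epsilon_r=(r+1)/(2r)$. These weights sum to 1. Put $p=\sum_j\epsilon_jp_j$.

Draw $\theta$ uniformly in $[0,3]$ and $\xi_1,\dots,\xi_{r-1}$ uniformly in $[0,1]$, all independently. The function $g_j=(1-\xi_j)\alpha_j+\xi_j\beta_j$ is monotone. For $1\le i\le r$, define
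$$f_i^-=2p+\sum_{j<i}\epsilon_jg_j+\sum_{j\ge i}\epsilon_j\alpha_j,\qquad f_i^+=2p+\sum_{j<i}\epsilon_jg_j+\sum_{j\ge i}\epsilon_j\beta_j,$$
$$A_i=\{x\in P:f_i^-(x)\le\theta<f_i^+(x)\}.$$
Then $A_1\supseteq\dots\supseteq A_r$, and $A_i$ depends only on $\theta,\xi_1,\dots,\xi_{i-1}$. All the intervals lie in $[0,3]$, so
$$\Pr[x\in A_r]=\epsilon_ra_r(x)/3.\tag{5}$$

**Separation.** Say that $x\in P$ is *$i$-near* a point $s\in X$ if either

- $x>s$ and $y_i(\{z\in P:z>s,\ p(z)\le p(x)\})<1$, or
- $x<s$ and $y_i(\{z\in P:z<s,\ p(z)\ge p(x)\})<1$.

The points of the first kind have total $y_i$-rate less than 1, as is seen from the one with the largest $p$. The same holds for the second kind.

We claim that *if $x<s<x'$ with $x,x'\in P$, and neither $x$ nor $x'$ is $i$-near $s$, then $x$ and $x'$ are not both in $A_i$.*

Let $G(D)=\max(0,1-h^+_{y_i,D}(x))$, which is supermodular by (S1). For $j\ge i$ we have $\beta_j(x)\le\mathbb E_{\pi_j}G$, because $y_j\ge y_i$. For all $j$ we have $\mathbb E_{\pi_j}G\ge p_j(x)$. Applying (S2) to the mixture $\sum_j\epsilon_j\pi_j$ gives
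$$\sum_{j\ge i}\epsilon_j\big(\beta_j(x)-p_j(x)\big)\le\sum_{j=1}^r\epsilon_j\big(\mathbb E_{\pi_j}G-p_j(x)\big)\le\widehat G(p)-p(x).$$
Since $x<s$ and $x'$ is not $i$-near $s$, the function $G$ vanishes on $\{z:p(z)\le t\}$ whenever $t\ge p(x')$. Thus $\widehat G(p)\le p(x')$, and
$$\sum_{j\ge i}\epsilon_j\big(\beta_j(x)-p_j(x)\big)\le p(x')-p(x).$$
Now apply the same argument to $\max(0,1-h^-_{y_i,D}(x'))$. This function vanishes on $\{z:p(z)\le t\}$ whenever $t<p(x)$, so
$$\sum_{j\ge i}\epsilon_j\big(p_j(x')-\alpha_j(x')\big)\le p(x')-p(x).$$
All $p_j$ and $g_j$ are monotone, and the term $2p$ absorbs the two bounds just obtained. Hence $f_i^+(x)\le f_i^-(x')$, which proves the claim.

**The adversary.** Take a strategy that witnesses reducibility. Let $S_i$ be its $i$-th batch, and let $B_i$ be the set of points that are $i$-near some point of $S_i$. Then $y_i(B_i)\le2|S_i|$. Put $Z_0=P$ and
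$$Z_i=(Z_{i-1}\cap A_i)\setminus(S_i\cup B_i).$$
We answer so that all of $Z_i$ is undecided after round $i$.

Suppose that $Z_{i-1}$ is undecided before that round, and let $\underline Y,\overline Y$ be the sets known at that time. Answer according to the upper part
$$\overline X_i=\overline Y\cup\{s\in X:s\ge x\text{ for some }x\in Z_i\}.$$
It is disjoint from $\underline Y$, so it agrees with all earlier answers.

No negative query decides a point of $Z_i$, since $Z_i\subseteq\overline X_i$. Suppose that a positive query $s\in S_i$ satisfies $s\le x'$ for some $x'\in Z_i$. Then $s\notin\overline Y$, so $x\le s$ for some $x\in Z_i$. Both $x$ and $x'$ lie in $A_i$ and outside $S_i\cup B_i$, which contradicts the claim.

All the answers agree with $\overline X_r$. Therefore, for every outcome of the random variables,
$$|Z_r|+\sum_i|S_i|\le Q,\qquad A_r\subseteq Z_r\cup\bigcup_iS_i\cup\bigcup_iB_i.\tag{6}$$

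**Counting the losses.** Give each point the weight $\lambda=c/a_r\le1$. By (5), $\mathbb E\,\lambda(A_r)=\epsilon_rc(P)/3$.

Let $i\ge2$. The sets $S_i$ and $B_i$ are determined by $A_1,\dots,A_{i-1}$, so they do not depend on $\xi_{i-1}$. Fix all the other random variables. The interval $[f_r^-(x),f_r^+(x))$ has length $\epsilon_ra_r(x)$, and it moves with $\xi_{i-1}$ at speed $a_{i-1}(x)/(2r)$. The conditional probability that $x\in A_r$ is thus at most
$$2r\epsilon_ra_r(x)/a_{i-1}(x).$$
For $i=1$, the set $B_1$ is not random and (5) gives the same bound. Since $rc/a_{i-1}\le y_i$, we obtain for every $i$
$$\mathbb E\,\lambda(A_r\cap B_i)\le2\epsilon_r\,\mathbb E\,y_i(B_i)\le4\epsilon_r\,\mathbb E|S_i|.$$
Together with (6), this yields $\epsilon_rc(P)/3\le Q+4\epsilon_rQ$. As $\epsilon_r\ge1/2$, we conclude that $c(P)\le18Q$. ∎

**Proposition 3.** *If $P$ is $(r,Q)$-reducible, then $N^*\le288Q$.*

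*Proof.* Apply Lemma 4 to the rates and profiles of one pass of Algorithm 1. We have $y_ia_{i-1}/r\ge N\nu$ everywhere, and $a_r>N\nu$ outside $F$. Hence $N\nu(P\setminus F)\le18Q$, and the test succeeds as soon as $N\ge144Q$. ∎

### 6.2 Exact learning

**Theorem 1.** *Given a finite partial order $X$ and $r\ge1$, one can compute, in time polynomial in $|X|$ and $r$, a randomized $r$-round strategy that always identifies the monotone partition. On every partition it makes $O(r^2Q_r(X))$ expected queries per round, and thus $O(r^3Q_r(X))$ in total.*

*Proof.* For $r=1$ every point must be queried. Otherwise, run Algorithm 2 on $P=X$ with $r-1$ rounds, and query the whole gap in the last round. Since $X$ is $(r-1,Q_r(X))$-reducible, the bounds follow from (4) and Proposition 3. ∎

The strategy does not need to know $Q_r(X)$.

### 6.3 Learning up to a given volume

We now let $X$ be infinite and run the algorithm on a random pool of points. Here it matters that Lemma 4 allows the competing strategy to query outside $P$.

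**Theorem 2.** *Let $X$ have a measurable partial order and an atomless probability measure $m$ that can be sampled. Let $r,Q\ge1$ be integers and $0<\delta\le1$. Suppose that some deterministic $r$-round strategy makes at most $Q$ queries and leaves a gap of volume at most $\delta$ on every partition.*

*Run Algorithm 2 on a pool $P$ of $n=\lceil5Q/\delta\rceil$ independent samples. On every partition, it makes $O(r^3Q)$ expected queries in $r$ rounds and leaves a gap of expected volume $O(\delta)$. Its running time is polynomial in $r$ and $Q/\delta$.*

*Proof.* The assumed strategy has at most $2^Q$ answer sequences $\tau$. Write $\underline Y_\tau$, $\overline Y_\tau$ and $U_\tau$ for the resulting known sets and gap.

Only finitely many points are ever queried by this strategy. For any other point $x$, the lower parts $\{z:z<x\}$ and $\{z:z\le x\}$ give the same answers, so $x$ lies in some $U_\tau$. It follows that $2^Q\delta\ge1$.

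Put $W_{\tau\sigma}=\overline Y_\tau\cap\underline Y_\sigma$. By (1), except with probability $(2^Q+4^Q)e^{-5Q}\le2^{-Q}\le\delta$, all $\tau$ and $\sigma$ satisfy
$$|U_\tau\cap P|\le3n\delta,\qquad m(W_{\tau\sigma})\le2|W_{\tau\sigma}\cap P|/n+2\delta.\tag{7}$$
The exceptional event adds at most $\delta$ to the expected volume and at most $n\delta\le6Q$ to the expected number of queries.

Assume (7). Then $P$ is $(r,19Q)$-reducible. By (4) and Proposition 3, Algorithm 2 makes $O(r^3Q)$ expected queries, and its gap $U$ satisfies $\mathbb E|U\cap P|=O(Q)$.

Let $\underline Y,\overline Y$ be the sets known to our algorithm at the end. Let $\tau$ be the answer sequence of the assumed strategy on the partition with lower part $\underline Y$. Let $\sigma$ be its answer sequence on the partition with upper part $\overline Y$. Then
$$W_{\tau\sigma}\subseteq U\subseteq W_{\tau\sigma}\cup U_\tau\cup U_\sigma.$$
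By (7), $m(U)\le2|U\cap P|/n+4\delta$, which has expectation $O(\delta)$. ∎

As in [2], the output is conservative on both sides: $\underline Y\subseteq\underline X$ and $\overline Y\subseteq\overline X$ on every run.

## 7 Deterministic Strategies

In this section $X=P$ has $n\ge4$ points. A *schedule* is a sequence of sets $R_1,\dots,R_r$. In round $i$ it queries the undecided points of $R_i$.

### 7.1 From plans to fixed schedules

**Lemma 5.** *If $X$ is $(r,Q)$-reducible, one can compute in polynomial time, without knowing $Q$, a plan with $\|v_i\|_{y_{i-1}}=O(rQ\log n)$ for all $i$ and $\|1\|_{y_r}=O(Q\log n)$.*

*Proof.* Call Algorithm 1 repeatedly, with $\nu$ uniform on the points that belong to no earlier set $F$. After $O(\log n)$ calls these sets cover $X$. Add the plans. The bounds follow from (2), Proposition 3, and the subadditivity and monotonicity of loads. ∎

**Lemma 6.** *Let $r\le n$, and let $X$ have $2^H$ down-sets. Suppose that a plan satisfies $\|v_i\|_{y_{i-1}}\le K$ for all $i$ and $\|1\|_{y_r}\le K'$. Put each $x$ in each $R_i$ independently with probability $\min(1,5v_i(x)\ln n)$. With probability at least $1/2$, on all partitions simultaneously, the schedule has batches of size $O(K\log^2n+H)$ and leaves $O(K'\log n)$ points undecided.*

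*Proof.* Let $\operatorname{hull}(A)=\{z:x\le z\le x'\text{ for some }x,x'\in A\}$, and let $R_{\le i}=R_1\cup\dots\cup R_i$. A set $B$ misses $R_{\le i}$ with probability at most $n^{-5y_i(B)}$. Hence, except with probability $r\sum_{j\ge1}n^jn^{-5j}\le1/4$, all $i$ and all non-empty $A$ satisfy
$$\operatorname{hull}(A)\cap R_{\le i}=\emptyset\ \Longrightarrow\ y_i(\operatorname{hull}(A))<|A|.\tag{8}$$

Assume (8), and let $U$ be a convex set disjoint from $R_{\le i}$. Taking singletons in (8) shows that $y_i<1$ on $U$. Let $U'$ consist of the $x\in U$ for which both $\{z\in U:z>x\}$ and $\{z\in U:z<x\}$ have $y_i$-rate at least 6. This set is again convex.

Form $A\subseteq U$ by including each $z$ independently with probability $y_i(z)/4$. Every point of $U'$ lies in $\operatorname{hull}(A)$ with probability at least $1-2e^{-3/2}>1/2$. Also $\operatorname{hull}(A)\subseteq U$, so (8) gives
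$$y_i(U')/2\le\mathbb E\,y_i(\operatorname{hull}(A))\le\mathbb E|A|=y_i(U)/4.$$
Thus the operation $U\mapsto U'$ at least halves the rate. It empties any set of rate below 6, so it reaches $\emptyset$ in $O(\log n)$ steps.

By convexity, each point of $U\setminus U'$ has depth less than 6 for one of two down-sets: the downward closure of $U$, or the complement of its upward closure. Lemma 2 with $q=1$ gives $v(U\setminus U')=O(\|v\|_{y_i})$ for every $v\ge0$. Summing over the steps,
$$v(U)=O(\|v\|_{y_i}\log n).\tag{9}$$
This applies to every gap after round $i$, and trivially to $i=0$. Taking $i=r$ and $v=1$ bounds the final gap.

Finally, given $R_1,\dots,R_{i-1}$, at most $2^H$ gaps $U$ can occur before round $i$. By (1), except with total probability $1/4$, all rounds and all these gaps satisfy
$$|R_i\cap U|\le10\,v_i(U)\ln n+H+\ln(4r).$$
We conclude with (9) and $H\ge\log(n+1)$. ∎

**Theorem 3.** *For a partial order $X$ with $n\ge4$ points and $2\le r\le n$, there is a schedule that identifies every monotone partition in $r$ rounds with $O(r^2\log^3n)\cdot Q_r(X)$ queries. A randomized polynomial-time algorithm finds one with probability at least $1/2$.*

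*Proof.* Apply Lemmas 5 and 6 with $r-1$ rounds and $Q=Q_r(X)$, and put $R_r=X$. Distinct partitions need distinct answer sequences, so $H\le Q_r(X)$. ∎

The worst-case size of batch $i$ of a schedule is the load $\|1_{R_i\setminus R}\|_{1_R}$, where $R=R_{\le i-1}$. It is computable, so the success probability can be raised by keeping the trial whose largest batch is smallest.

### 7.2 A fixed number of processors

Let $T_k$ be the least number of rounds in which a deterministic strategy identifies every partition with at most $k$ queries per round. The *width* $w$ of $X$ is the largest size of an antichain. When $k/w$ is large, the overhead in queries can be exchanged for very few extra rounds.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $X$ have $n\ge4$ points and width $w$, and let $k\ge Cw\log n$. With probability at least $1/2$, a randomized polynomial-time algorithm finds a deterministic strategy that identifies every partition with at most $k$ queries per round, in at most*
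$$T_k+\left\lceil\frac{C\,T_k\log\log n}{\log(k/w)}\right\rceil$$
*rounds. For each fixed $\eta>0$, this is at most $T_k+1$ when $k\ge wn^\eta$ and $n$ is large enough.*

*Proof.* If $k\ge n$, one round suffices, so assume $k<n$. By Dilworth's theorem we can partition $X$ into $w$ chains in polynomial time. If the gap has $g$ points, query every $\lceil g/k\rceil$-th undecided point of each chain. This *chain step* uses at most $k$ queries. It leaves at most $gw/k$ points, and none if $g\le k$. In particular,
$$2\le T_k\le1+\left\lceil\frac{\log n}{\log(k/w)}\right\rceil=O(\log n).$$

The order $X$ is $(T_k-1,kT_k)$-reducible. So for $r=T_k-1$, all loads in Lemma 5 are at most $K=k(\log n)^b$, for an absolute constant $b$. Take the least $r\ge1$ for which the computed plan meets this bound. Then $r\le T_k-1$.

Replace $v_i$ by $q^iv_i$, where $q=(\log n)^{-b'}$ for a sufficiently large constant $b'$. The new cumulative rates are at least $q^iy_i$. By Lemma 2, the new plan has load at most $24qK$ in each round, and final load at most $24q^{-r}K$.

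Lemma 6 now gives a schedule with batches of size at most $k/2+O(H)$. A down-set is determined by its intersections with the chains, so $H\le w\log(n+1)$. The batches therefore have size at most $k$ when $C$ is large enough.

The schedule leaves at most $k(\log n)^{O(T_k)}$ points undecided. After $\lceil CT_k\log\log n/\log(k/w)\rceil$ chain steps at most $k$ remain, and one more round finishes. This gives the stated bound.

If $k\ge wn^\eta$, then $T_k\le2+1/\eta$, and the fraction in the bound tends to zero as $n$ grows. ∎

## 8 Conclusions

We have shown that, for any fixed number of rounds, sampling the gap at precomputed rates comes within a constant factor of the best deterministic strategy in every finite partial order. The rates can be found in polynomial time. A random pool carries the result to continuous parameter spaces, with a constant-factor loss in volume that does not depend on the dimension.

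Three questions remain. We do not know whether the factor $r^3$ can be replaced by an absolute constant, or whether the logarithms in Theorem 3 can be removed. Our lower bound also concerns deterministic strategies, and leaves open how much the best randomized strategy can gain over them. The preprocessing has not been optimized, and a faster way to compute loads would be needed for a practical implementation.

## References

1. E. Asarin, A. Donzé, O. Maler, and D. Nickovic. Parametric identification of temporal properties. In *Runtime Verification*, pages 147–160, 2011.
2. A. Bakhirkin, N. Basset, O. Maler, and J.-I. Requeno Jarabo. Learning Pareto front and application to parameter synthesis of STL. Preprint, 2019.
3. A. Borodin and J. E. Hopcroft. Routing, merging, and sorting on parallel models of computation. *J. Comput. Syst. Sci.*, 30:130–145, 1985.
4. N. Bousquet. Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. *Ann. Fac. Sci. Toulouse Math.*, 21:557–591, 2012.
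5. I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10:27–40, 1990.
6. D. Dubhashi, K. Mehlhorn, D. Ranjan, and C. Thiel. Searching, sorting and randomised algorithms for central elements and ideal counting in posets. Report MPI-I-93-154, 1993.
7. U. Faigle, L. Lovász, R. Schrader, and Gy. Turán. Searching in trees, series-parallel and interval orders. *SIAM J. Comput.*, 15:1075–1084, 1986.
8. Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 29:79–103, 1999.
9. P. Gaillard, S. Gerchinovitz, and É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.
10. R. Häggkvist and P. Hell. Sorting and merging in rounds. *SIAM J. Algebraic Discrete Methods*, 3:465–473, 1982.
11. J. Kahn and J. H. Kim. Entropy and sorting. *J. Comput. Syst. Sci.*, 51:390–399, 1995.
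12. N. Linial and M. Saks. Searching ordered structures. *J. Algorithms*, 6:86–103, 1985.
13. N. Linial and M. Saks. Every poset has a central element. *J. Combin. Theory Ser. A*, 40:195–210, 1985.
14. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
15. O. Maler. Learning monotone partitions of partially-ordered domains (work in progress). Preprint hal-01556243, 2017.
16. W. L. Maxwell and J. A. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems. *Oper. Res.*, 33:1316–1341, 1985.
17. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 80:346–355, 2000.
18. M. Snir. On parallel searching. *SIAM J. Comput.*, 14:688–708, 1985.
19. G. Steiner. Searching in 2-dimensional partial orders. *J. Algorithms*, 8:95–105, 1987.
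20. L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 4:348–355, 1975.
21. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.
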